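# Conditions for Lossless Convexification of Linear Stochastic Control Problems with Semi-continuous Inputs and Degenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear systems on a fixed horizon with additive Brownian noise, which may be degenerate, and bounded non-convex input sets. We give a geometric condition under which the convex relaxation is lossless for all convex path costs and all convex expectation constraints. For a constant noise matrix the condition is also necessary. It holds whenever noise enters every actuated direction. Each relaxed policy is then matched or beaten, for all convex path costs at once, by a single policy that obeys the non-convex constraints. We then allow noise in any other direction, for problems with no state constraints, smooth convex costs and a coercive terminal cost. If the relaxation can fail on only finitely many faces, strong observability through each of them implies losslessness, even for scalar noise. A weaker test suffices for polytopic relaxed input sets and a quadratic running cost. An example shows that controllability by the noise is not enough.

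## 1. Introduction

Lossless convexification replaces a non-convex input constraint by a convex one and proves that the optimum is unchanged. This paper develops the method for feedback policies of systems driven by noise. There may be fewer noise channels than states, as in any mechanical system subject to random forces. Our first result uses the following order on policies.

**Definition 1.** A policy with trajectory $x'$ *dominates* a policy with trajectory $x$ if its expected input cost is no larger and $\mathbb E\,\Phi(x')\le\mathbb E\,\Phi(x)$ for every proper, convex, lower semicontinuous functional $\Phi$ of the path.

The deterministic theory began with thrust lower bounds (Açıkmeşe and Ploen, 2007; Açıkmeşe and Blackmore, 2011). It now covers some state constraints (Harris and Açıkmeşe, 2014) and discrete time (Luo et al., 2024). Our starting point is Malyuta and Açıkmeşe (2019), who treat several overlapping semi-continuous inputs and a convex state cost. They require strong observability, two conditions that exclude ties between inputs, and transversality. Their state constraints may be active only at isolated times. They also assume that ties do not occur on a fat Cantor set of times.

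Convex methods for stochastic guidance usually restrict the feedback to be affine (Ridderhof and Tsiotras, 2021; Kumagai and Oguri, 2026). Such feedback cannot enforce hard input bounds under Gaussian noise. For general feedback, Davis (1973) and Bismut (1976) proved existence of optimal controls without convexity. They use the weak formulation, in which the whole controlled drift must lie in the range of the noise. Beneš (1976) proved that bang-bang control is optimal when the cost depends on a scalar miss distance. Exarchos et al. (2018) and Ito et al. (2021) derived bang-off-bang laws away from ties.

The contribution has two parts.

1. Theorem 1 identifies when noise makes the relaxation lossless for every convex path cost and all convex expectation constraints. The criterion is sufficient in general and necessary for a constant noise matrix. Noise of any positive size in all actuated directions meets it. The four deterministic conditions are then unnecessary, and constraints may stay active throughout. Unlike the weak existence results, the theorem gives a policy driven by the given noise and preserves all convex constraints at once.

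2. Theorems 2a and 2b allow noise that misses the actuated directions. They require smooth convex costs, a coercive terminal cost, no state constraints, finitely many faces on which loss is possible, and a rank test. Fat Cantor sets cannot be assumed away here, since Itô processes can stick to a level on such sets. We prove that the adjoint does not.

Section 2 defines the problem and Section 3 states the results. Section 4 collects the optimality conditions used in the proofs of Section 5. Section 6 gives examples, and Sections 7 and 8 close the paper.

*Notation*: "a.e." refers to $dt\otimes d\mathbb P$, and $L^2$ is the corresponding space. The letter $C$ denotes a deterministic constant that may change between lines. Gradients are taken in the state variable. The *direction space* of a convex set is the linear span of its differences.

## 2. Problem Definition

Fix $t_f>0$. Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. All inputs are progressively measurable, so they may depend in any way on past disturbances.

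**Problem $\mathcal O$.**

$$
\begin{aligned}
\min_{u_i,\gamma_i}\ &\mathbb E\Big[\Phi_0(x)+\zeta\int_0^{t_f}\textstyle\sum_{i=1}^M\|u_i\|\,dt\Big]\quad\text{s.t.}\\
&dx=\big(Ax+B\textstyle\sum_i u_i+w\big)dt+G(t)\,dW,\quad x(0)=x_0,\\
&\gamma_i\rho_1^i\le\|u_i\|\le\gamma_i\rho_2^i,\quad u_i\in\mathcal U_i,\\
&\gamma_i\in\{0,1\},\quad\textstyle\sum_i\gamma_i\le K,\\
&\mathbb E\,\Phi_j(x)\le0\quad\text{for all }j\in\mathcal J.
\end{aligned}
$$

The state lies in $\mathbb R^n$, the data $A,B,w$ are constant, and $\zeta\in\{0,1\}$. The pointing sets $\mathcal U_i$ are closed convex cones and may overlap. The input constraints hold a.e. The following two assumptions apply throughout.

**Assumption 1.** The matrix $G(t)\in\mathbb R^{n\times d}$ is Lipschitz in $t$ and has full column rank $d\ge1$.

**Assumption 2.** The functionals $\Phi_0,\Phi_j:C([0,t_f];\mathbb R^n)\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous.

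The index set $\mathcal J$ is arbitrary. For example, one may impose $\mathbb E\operatorname{dist}(x_t,\mathcal X)\le\varepsilon$ at every $t$, for a convex set $\mathcal X$.

The model also covers output feedback when each cost term and constraint involves the state at one time. Suppose that the initial state is a nondegenerate Gaussian and that $Hx$ is measured in independent unit white noise, with $H$ of full row rank. The Kalman–Bucy estimate obeys the dynamics above, with $W$ the innovation and $G(t)=\Sigma(t)H^{\mathsf T}$, where $\Sigma(t)\succ0$ is the error covariance (Wonham, 1968). Costs are replaced by their averages over the estimation error. Averaging preserves convexity, and it gives a Lipschitz cost a Lipschitz gradient.

## 3. Lossless Convexification

The inputs matter only through the *forcing* $a=B\sum_iu_i$ and the cost rate $\zeta\sum_i\|u_i\|$. Let $\mathcal E\subset\mathbb R^n\times\mathbb R$ be the compact set of such pairs allowed by Problem $\mathcal O$. Define

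$$
c(a)=\min\{r:(a,r)\in\operatorname{conv}\mathcal E\},\qquad\mathcal A=\{a:c(a)<\infty\}.
$$

The function $c$ is convex, lower semicontinuous, and bounded on the compact convex set $\mathcal A$. A *policy* is a progressively measurable process $a$ with values in $\mathcal A$. Its input cost is $\int c(a)\,dt$.

**Problem $\mathcal R$.**

$$
\begin{aligned}
\min_a\ &\mathbb E\Big[\Phi_0(x)+\int_0^{t_f}c(a)\,dt\Big]\quad\text{s.t.}\\
&dx=(Ax+a+w)\,dt+G(t)\,dW,\quad x(0)=x_0,\\
&\mathbb E\,\Phi_j(x)\le0\quad\text{for all }j\in\mathcal J.
\end{aligned}
$$

This is the relaxation of Malyuta and Açıkmeşe (2019) with its auxiliary variables eliminated. Indeed, their relaxed constraints are convex and contain the original ones. Conversely, they place $(\|u_i\|/\rho_2^i)_i$ in the polytope $\{\gamma\in[0,1]^M:\sum\gamma_i\le K\}$, whose vertices are binary. Hence $(a,\zeta\sum\|u_i\|)\in\operatorname{conv}\mathcal E$.

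Call $a\in\mathcal A$ *realizable* if $(a,c(a))\in\mathcal E$, and *lossy* otherwise. A policy is realizable if its values are realizable a.e. A Borel selection of $(u_i,\gamma_i)$ turns a realizable solution of Problem $\mathcal R$ into a globally optimal solution of Problem $\mathcal O$. The results below hold for every nonempty compact set $\mathcal E$.

For $a\in\mathcal A$, take the smallest face of the epigraph of $c$ that contains $(a,c(a))$. We call its projection to $\mathbb R^n$ the *face of $a$*, and write $\mathcal L(a)$ for its direction space. The point $a$ lies in the relative interior of its face, and $c$ is affine on that face. If $\mathcal L(a)=\{0\}$, then $(a,c(a))$ is extreme and $a$ is realizable.

**Condition 1.** $\mathcal L(a)\cap\operatorname{range}G(t)\ne\{0\}$ for every lossy $a$ and every $t$.

**Theorem 1.** *Suppose that Condition 1 holds.*

*(a) Every policy is dominated by a realizable policy.*

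*(b) If Problem $\mathcal R$ has a finite optimal cost, then exactly one of its solutions minimizes $\mathbb E\int\|x\|^2dt$. That solution is realizable, and so it is globally optimal for Problem $\mathcal O$.*

*Conversely, suppose that $G$ is constant and Condition 1 fails. Then (a) fails. Moreover, for $\Phi_0=0$ and suitable finitely many constraints, Problem $\mathcal R$ has a unique solution, which is lossy a.e.*

The remaining results concern a smaller class of costs.

**Assumption 3.** $\mathcal J=\emptyset$ and $\Phi_0(x)=m(x_{t_f})+\int_0^{t_f}\ell(t,x_t)\,dt$. The function $\ell$ is continuous and nonnegative. Both $m$ and $\ell(t,\cdot)$ are convex with Lipschitz gradients, uniformly in $t$. Finally, $m(x)\to\infty$ as $\|x\|\to\infty$.

Let $D$ be a matrix whose range contains every $\nabla\ell(t,x)$. For a subspace $\mathcal L$, let $\mathcal S(\mathcal L)$ be the smallest subspace $\mathcal S$ such that

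$$
\mathcal L\subseteq\mathcal S,\qquad A(\mathcal S\cap\ker D^{\mathsf T})\subseteq\mathcal S.\tag{1}
$$

**Condition 2.** The lossy points have only finitely many distinct faces, and $\mathcal S(\mathcal L(a))=\mathbb R^n$ for every lossy $a$.

**Condition 3.** The set $\operatorname{conv}\mathcal E$ is a polytope, $\ell=\frac12x^{\mathsf T}Qx$ with $Q\succeq0$, and $D=Q$. For every $t$ and every $a$ with $\dim\mathcal L(a)=1$,
$$\mathcal S(\mathcal L(a))\cap\operatorname{range}G(t)\ne\{0\}.$$

**Theorem 2a.** *Under Assumption 3 and Condition 2, every solution of Problem $\mathcal R$ is realizable. This holds for every noise matrix allowed by Assumption 1.*

**Theorem 2b.** *Under Assumption 3 and Condition 3, Problem $\mathcal R$ has a unique solution. The solution is a function of $(t,x_t)$, and $(a_t,c(a_t))$ is a vertex of $\operatorname{conv}\mathcal E$ a.e. In particular, it is realizable.*

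### 3.1 Discussion on the Conditions

Condition 1 holds whenever $\operatorname{range}B\subseteq\operatorname{range}G(t)$, since a lossy point has $\{0\}\ne\mathcal L(a)\subseteq\operatorname{range}B$. Less noise can suffice. For the classical constraint $\rho_1\le\|u\|\le\rho_2$ with $B$ injective, all lossy points share one face, with direction space $\operatorname{range}B$. A single noise direction in $\operatorname{range}B$ is then enough.

The subspace $\mathcal S(\mathcal L)$ is computed by iterating (1) at most $n$ times. Its orthogonal complement is the weakly unobservable subspace of $\dot\lambda=-A^{\mathsf T}\lambda+Dv$, with output the projection of $\lambda$ onto $\mathcal L$ (Trentelman et al., 2001, Chapters 7 and 8). For the classical constraint, Condition 2 is therefore the strong observability test of Malyuta and Açıkmeşe (2019). When $\ell=0$, it reduces to controllability of $(A,B)$.

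Polytopes arise from semi-continuous thrusters with fixed directions. When $\ell=0$, Condition 3 asks that the controllable subspace of each edge contain a noise direction. Classical normality implies this for every $G$.

## 4. Stochastic Maximum Principle

Assumption 3 is in force in this section. Let $V(t,x)$ be the optimal cost of Problem $\mathcal R$ started at $(t,x)$. It is attained, by convexity and weak compactness in $L^2$.

We use the dynamic programming principle in the following form (Krylov, 1980, Chapter 3, with control set $\operatorname{conv}\mathcal E$). For any initial state and any policy,

$$
V(t,x_t)+\int_0^t\big(\ell(s,x_s)+c(a_s)\big)ds\tag{2}
$$

is a submartingale, and it is a martingale if the policy is optimal. The same holds from any initial time. The next lemma is standard in substance (Yong and Zhou, 1999).

**Lemma 1.** *The function $V(t,\cdot)$ is convex with a uniformly Lipschitz gradient, $\nabla V$ is continuous in $(t,x)$, and*

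$$
|V(t,x)-V(s,x)|\le C|t-s|(1+\|x\|^2).\tag{3}
$$

*Along an optimal trajectory, $\lambda_t=-\nabla V(t,x_t)$ satisfies, for some $Z\in L^2$,*

$$
d\lambda=(-A^{\mathsf T}\lambda+\nabla\ell)\,dt+Z\,dW,\tag{4}
$$

$$
a_t\in\operatorname*{argmax}_{a\in\mathcal A}\big(\lambda_t^{\mathsf T}a-c(a)\big)\quad\text{a.e.}\tag{5}
$$

*Proof.* The cost is jointly convex in the initial state and the policy, so $V(t,\cdot)$ is convex. For a fixed policy, the cost has a uniformly Lipschitz gradient in the initial state. The infimum is thus also semiconcave, which gives the Lipschitz gradient and $\|\nabla V\|\le C(1+\|x\|)$.

Starting from $(t,x)$, we have $\|\mathbb Ex_s-x\|\le C(s-t)(1+\|x\|)$ and $\mathbb E\|x_s-x\|^2\le C(s-t)(1+\|x\|^2)$. A first-order expansion of $V(s,\cdot)$ in (2) gives (3). Continuity of $\nabla V$ follows by convexity.

For $\eta\in\mathbb R^n$, put $\eta_t=e^{At}\eta$. The optimal policy, applied from $x_0+\eta$, produces $x_t+\eta_t$. By (2),

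$$
V(t,x_t+\eta_t)-V(t,x_t)+\int_0^t\big(\ell(s,x_s+\eta_s)-\ell(s,x_s)\big)ds\tag{6}
$$

is a submartingale. Replace $\eta$ by $\pm\varepsilon\eta$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This shows that

$$
\eta_t^{\mathsf T}\lambda_t-\int_0^t\eta_s^{\mathsf T}\nabla\ell\,ds\tag{7}
$$

is a square-integrable martingale. Martingale representation gives (4).

Finally, vary $a$ towards another policy $a'$. By (4) and $\lambda_{t_f}=-\nabla m$, the derivative of $\mathbb E\,\Phi_0$ is $-\mathbb E\int\lambda^{\mathsf T}(a'-a)\,dt$. Optimality and convexity of $c$ give
$$\mathbb E\int\big(c(a')-c(a)-\lambda^{\mathsf T}(a'-a)\big)dt\ge0.$$
Choosing $a'$ to be a measurable pointwise maximizer proves (5). ∎

## 5. Lossless Convexification Proof

Theorem 1 is proved by exchanging part of the noise for control without changing the law of the trajectory. Theorems 2a and 2b take two steps. We first show that identities satisfied by $\lambda$ on an arbitrary measurable set can be differentiated. We then show that the resulting identities hold only on null sets.

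### 5.1 The Case of Noise Along the Faces

The next proof uses a change of measure, as in Davis (1973). It also uses conditioning on the driving noise, a known device for linear-convex problems (see Carmona et al., 2016).

**Lemma 2.** *Let $\mathcal D$ be a nonempty convex set of policies, closed in $L^2$, that contains every policy dominating one of its members. Then $I(a)=\mathbb E\int\|x\|^2dt$ has a unique minimizer $a$ on $\mathcal D$, and*
$$\mathcal L(a_t)\cap\operatorname{range}G(t)=\{0\}\quad\text{a.e.}$$

*Proof.* The set $\mathcal D$ is weakly compact. The map $a\mapsto x$ is continuous, affine and injective, so $I$ is continuous and strictly convex. A unique minimizer $a$ therefore exists. Suppose that the last assertion fails.

*Step 1: a direction of slack.* Consider the triples $(t,a,\beta)$ with $a\in\mathcal A$, $0<\|\beta\|\le1$ and
$$c(a+G(t)\beta)+c(a-G(t)\beta)\le2c(a).$$
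They form a Borel set with $\sigma$-compact sections in $\beta$. Such a set has a Borel projection and a Borel selector (Kechris, 1995, Theorem 18.18). Setting $\beta=0$ off the projection, we obtain a bounded progressive process $\beta$, not a.e. zero, such that $c$ is finite and affine on $[a_t-G\beta_t,\,a_t+G\beta_t]$.

Put $N_t=\frac12\int_0^t\beta^{\mathsf T}dW$, and reset $\beta$ to zero once $|N|$ reaches $\frac12$. Then $|N|\le\frac12$. The new $\beta$ is still not a.e. zero, since otherwise $N$ would vanish and no reset would occur.

*Step 2: exchanging noise for control.* Adjoin an independent fair sign $\chi$, known at time zero. Let $\mathbb P_0$ be the product measure, and define

$$
d\tilde{\mathbb P}=(1+\chi N_{t_f})\,d\mathbb P_0,\qquad\kappa_t=\frac{\chi}{2(1+\chi N_t)}.
$$

Note that $0<|\kappa_t|\le1$. Averaging over $\chi$ shows that $(a,x)$ has the same law under $\tilde{\mathbb P}$ as under $\mathbb P$.

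By Girsanov's theorem, $\tilde W=W-\int\kappa\beta\,dt$ is a $\tilde{\mathbb P}$-Brownian motion in the enlarged filtration. The same path $x$ satisfies

$$
dx=(Ax+\tilde a+w)\,dt+G\,d\tilde W,\qquad\tilde a=a+\kappa G\beta\in\mathcal A.
$$

For bounded $\mathcal F_t$-measurable $X$, we have $\tilde{\mathbb E}[\kappa_tX]=\frac12\mathbb E_0[\chi X]=0$. Since $c$ is affine on the segments of Step 1, it follows that

$$
\tilde{\mathbb E}\int c(\tilde a)\,dt=\mathbb E\int c(a)\,dt,\qquad
\tilde{\mathbb E}\int\|\tilde a\|^2dt>\mathbb E\int\|a\|^2dt.\tag{8}
$$

*Step 3: removing the extra randomness.* Let $\hat a$ be the optional projection of $\tilde a$ onto the filtration of $\tilde W$. It takes values in $\mathcal A$. Future increments of $\tilde W$ are independent of the enlarged past, so $\hat a_t=\tilde{\mathbb E}[\tilde a_t\mid\tilde W]$, where we condition on the whole path. By linearity, the trajectory driven by $(\hat a,\tilde W)$ is $\hat x=\tilde{\mathbb E}[x\mid\tilde W]$.

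The process $\hat a$ is a non-anticipative function of $\tilde W$. Applying that function to $W$ defines a policy $a'$ such that $(a',x')$ has the law of $(\hat a,\hat x)$. By conditional Jensen and the equality in (8), $a'$ dominates $a$. Hence $a'\in\mathcal D$ and $I(a')\le I(a)$. Uniqueness forces $a'=a$.

Jensen's inequality for $\int\|x\|^2dt$ is thus an equality. So $\hat x=x$, and therefore $\hat a=\tilde a$ a.e. This gives
$$\tilde{\mathbb E}\int\|\tilde a\|^2dt=\mathbb E\int\|a'\|^2dt=\mathbb E\int\|a\|^2dt,$$
which contradicts (8). ∎

*Proof of Theorem 1.* Each $\Phi$ in Definition 1 has a continuous affine minorant. Fatou's lemma then shows that the convex function $a\mapsto\mathbb E\,\Phi(x)$ is lower semicontinuous in $L^2$. The same holds for the expected input cost.

Lemma 2 therefore applies to the set of policies that dominate a given policy. It also applies to the solution set of Problem $\mathcal R$, which is nonempty by weak compactness. Under Condition 1 the minimizer in Lemma 2 is realizable. This proves (a) and (b).

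For the converse, let $\bar a$ be lossy with $\mathcal L(\bar a)\cap\operatorname{range}G=\{0\}$. Define the affine functionals
$$\Psi_t(x)=x_t-x_0-\int_0^t(Ax_s+\bar a+w)\,ds.$$
Along a trajectory, $\Psi_t=\int_0^t(a-\bar a)\,ds+GW_t$. Let $\pi$ be the orthogonal projection onto $(\operatorname{range}G)^\perp$, and impose
$$\mathbb E\,\Psi_{t_f}(x)=0,\qquad\mathbb E\max_t\|\pi\Psi_t(x)\|\le0.$$
These constraints say that $a$ has mean $\bar a$ over time and probability, and that $a-\bar a\in\operatorname{range}G$ a.e.

By Jensen's inequality the constant policy $\bar a$ is optimal. For any solution $a$, the pair $(a,c(a))$ has mean $(\bar a,c(\bar a))$. A probability measure on a finite-dimensional closed convex set is carried by the smallest face containing its mean. Thus $a-\bar a\in\mathcal L(\bar a)$ a.e., and so $a=\bar a$. Any policy dominating $\bar a$ would also be a solution, so (a) fails. ∎

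### 5.2 Differentiation on Measurable Sets

For the rest of Section 5, Assumption 3 holds and $(a,x,\lambda,Z)$ is optimal.

An Itô process can vanish on a set of positive measure while its drift there is nonzero. Sticky Brownian motion, $dY=\mathbf 1_{\{Y=0\}}dt+\mathbf 1_{\{Y>0\}}dW$, does so on a fat Cantor set of times (Engelbert and Peskir, 2014). We exclude this behavior using the seminorm

$$
[X]^2=\sup_{0<h<t_f}\frac1h\int_0^{t_f-h}\mathbb E\|X_{t+h}-X_t\|^2dt.
$$

**Lemma 3.** *Let $dY=\theta\,dt+\beta^{\mathsf T}dW$ be a scalar Itô process with $\theta,\beta\in L^2$ and $[\beta]<\infty$. Then $\beta=0$ and $\theta=0$ a.e. on $\mathcal Z=\{Y=0\}$.*

*Proof.* The occupation times formula gives $\beta=0$ a.e. on $\mathcal Z$. For $t\le t_f-h$, it follows that

$$
R_h(t):=\mathbf 1_{\mathcal Z}(t)\frac{Y_{t+h}}h
=\frac{\mathbf 1_{\mathcal Z}(t)}h\Big(\int_t^{t+h}\theta_s\,ds+\int_t^{t+h}(\beta_s-\beta_t)^{\mathsf T}dW_s\Big).
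$$

By the Itô isometry, $\|R_h\|_{L^2}\le\|\theta\|_{L^2}+[\beta]$. Also, $R_h$ vanishes unless $Y_t=0$ and $Y_{t+h}\ne0$. The measure of that set tends to zero, by continuity of translations applied to $\mathbf 1_{\mathcal Z}$. Cauchy–Schwarz gives $R_h\to0$ in $L^1$.

On the other hand, $\mathbb E[R_h(t)\mid\mathcal F_t]\to\mathbf 1_{\mathcal Z}\theta$ in $L^1$. Hence $\mathbf 1_{\mathcal Z}\theta=0$. ∎

Zhang (2004) proved bounds of the type $[Z]<\infty$ for forward equations with Lipschitz coefficients. Here the optimal feedback can be discontinuous, and we obtain the bound from convexity.

**Lemma 4.** *(a) $[Z]<\infty$, and $Z=-PG$ for a bounded process $P\succeq0$.*

*(b) Let $\delta$ be a bounded progressive process such that $V(t,\cdot)$ is affine on $[x_t-\delta_t,x_t+\delta_t]$ a.e. Then $\delta^{\mathsf T}Z=0$ a.e.*

*Proof.* Define
$$\Delta_t(z)=V(t,x_t+z)-V(t,x_t)+\lambda_t^{\mathsf T}z.$$
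By Lemma 1, $0\le\Delta_t(z)\le C\|z\|^2$. Adding (6) and (7) gives a submartingale
$$X_t=\Delta_t(e^{At}\eta)+\int_0^tr_s\,ds,\qquad0\le r_s\le C\|\eta\|^2,$$
where $r_s$ is the corresponding first-order remainder of $\ell$.

Since $X\ge0$, the submartingale property gives $\mathbb E(X_{t+h}-X_t)^2\le\mathbb EX_{t+h}^2-\mathbb EX_t^2$. Integrating in $t$ and using $X\le C\|\eta\|^2$ yields $[X]\le C\|\eta\|^2$. Therefore

$$
\big[\,t\mapsto\Delta_t(e^{At}\eta)\,\big]\le C\|\eta\|^2.\tag{9}
$$

Let $\langle\cdot\rangle$ denote averaging over an auxiliary standard Gaussian vector $\xi\in\mathbb R^n$. Put

$$
V^\varepsilon(t,x)=\langle V(t,x+\varepsilon e^{At}\xi)\rangle,\quad
R_t^\varepsilon=\nabla V^\varepsilon(t,x_t)+\lambda_t,\quad
P_t^\varepsilon=\nabla^2V^\varepsilon(t,x_t).
$$

Gaussian integration by parts gives

$$
\begin{aligned}
e^{A^{\mathsf T}t}R_t^\varepsilon&=\varepsilon^{-1}\big\langle\xi\,\Delta_t(\varepsilon e^{At}\xi)\big\rangle,\\
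e^{A^{\mathsf T}t}P_t^\varepsilon e^{At}&=\varepsilon^{-2}\big\langle(\xi\xi^{\mathsf T}-\mathrm{Id})\,\Delta_t(\varepsilon e^{At}\xi)\big\rangle.
\end{aligned}
$$

Hence $\|R^\varepsilon_t\|\le C\varepsilon$ and $\|P^\varepsilon_t\|\le C$. By (9) and Minkowski's inequality,

$$
[R^\varepsilon]\le C\varepsilon,\qquad[P^\varepsilon]\le C.\tag{10}
$$

Fix $\varepsilon$. The map $\nabla V^\varepsilon$ has bounded first and second derivatives in $x$. By (3), it is Lipschitz in $t$ with constant $C_\varepsilon(1+\|x\|^2)$. Taylor's formula and (4) give

$$
R_{t+h}^\varepsilon-R_t^\varepsilon=\int_t^{t+h}\big(Z_s+P_t^\varepsilon G(s)\big)dW_s+O_\varepsilon(h)
$$

in $L^2(\mathbb P)$, uniformly in $t$. Take mean squares, integrate in $t$, divide by $h$, and let $h\downarrow0$. By (10),

$$
\|Z+P^\varepsilon G\|_{L^2}\le C\varepsilon.\tag{11}
$$

Since $G$ is Lipschitz, $[P^\varepsilon G]\le C$, and this bound passes to the $L^2$ limit $-Z$. Any weak limit point $P$ of the positive semidefinite processes $P^\varepsilon$ completes the proof of (a).

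For (b), the nonnegative function $\Delta_t$ vanishes at $\pm\delta_t$, so $\Delta_t(z\pm\delta_t)\le C\|z\|^2$. By convexity,
$$\pm\delta_t^{\mathsf T}\nabla\Delta_t(z)\le\Delta_t(z\pm\delta_t)-\Delta_t(z)\le C\|z\|^2.$$
We also have $P_t^\varepsilon e^{At}=\varepsilon^{-1}\langle\nabla\Delta_t(\varepsilon e^{At}\xi)\,\xi^{\mathsf T}\rangle$. Thus $\|\delta_t^{\mathsf T}P_t^\varepsilon\|\le C\varepsilon$, and (11) gives (b). ∎

**Lemma 5.** *Let $\mathcal Z$ be a measurable set and $\mathcal L$ a subspace. If $s^{\mathsf T}\lambda$ is a.e. constant on $\mathcal Z$ for each $s\in\mathcal L$, then the same holds for each $s\in\mathcal S(\mathcal L)$.*

*Proof.* The vectors $s$ with this property form a subspace. If such an $s$ lies in $\ker D^{\mathsf T}$, then by (4) the drift of $s^{\mathsf T}\lambda$ is $-(As)^{\mathsf T}\lambda$. By Lemmas 3 and 4 this drift vanishes a.e. on $\mathcal Z$. The subspace therefore satisfies (1). ∎

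### 5.3 The Case of Noise in Other Directions

**Lemma 6.** *Let $t<t_f$ and $0\ne g\in\operatorname{range}G(t)$. Then $V(t,\cdot)$ is not affine on any segment parallel to $g$.*

*Proof.* Suppose, after rescaling $g$, that $V(t,\cdot)$ is affine on $[z-g,z+g]$. Let $x^\pm$ be optimal trajectories from $(t,z\pm g)$. Their mean $x$ is the trajectory from $(t,z)$ under the mean policy $a$. By (2) and convexity, for $s\ge t$,

$$
V(t,z)\le\mathbb E\Big[V(s,x_s)+\int_t^s(\ell+c)\Big]\le\tfrac12\big(V(t,z+g)+V(t,z-g)\big)=V(t,z).
$$

So $a$ is optimal, and $V(s,\cdot)$ is almost surely affine on $[x_s^-,x_s^+]$.

The process $\delta=(x^+-x^-)/2$ starts at $g$. It is Lipschitz with a deterministic constant, because the noise cancels. By Lemma 4(b), applied from $(t,z)$, the product $\delta^{\mathsf T}\lambda$ has no martingale part. Hence, almost surely,

$$
|\delta_{t+h}^{\mathsf T}\lambda_{t+h}-g^{\mathsf T}\lambda_t|\le Ch\Big(1+\sup_{[t,t+h]}\|x\|\Big).\tag{12}
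$$

Write $g=G(t)\beta$ and fix $r\in\mathbb R$. With positive probability, $W_s-W_t$ stays within distance $h$ of $r\beta(s-t)/h$ throughout $[t,t+h]$. On that event, integration by parts in $\int G\,dW$ gives $\sup\|x\|\le C_r$ and $x_{t+h}=z+rg+O_r(h)$.

Evaluate (12) on this event and let $h\downarrow0$. We obtain
$$g^{\mathsf T}\nabla V(t,z+rg)=g^{\mathsf T}\nabla V(t,z)\quad\text{for all }r.$$
Thus $V(t,\cdot)$ is affine on a whole line. But every policy from $(t,x)$ costs at least $m(\mathbb Ex_{t_f})-C$, and $\mathbb Ex_{t_f}=e^{A(t_f-t)}x+O(1)$. So $V(t,\cdot)$ is coercive, a contradiction. ∎

**Lemma 7.** *Let $\mathcal S$ be an $A$-invariant subspace with $\mathcal S\cap\operatorname{range}G(t)\ne\{0\}$ for all $t$. Fix vectors $a^*$ and $\lambda^*$. For almost every $t$, the following event has probability zero:*

$$
\lambda_t-\lambda^*\perp\mathcal S,\quad\text{and for some }h>0,\ \ a_s-a^*\in\mathcal S\ \text{ for almost all }s\in[t-h,t].\tag{13}
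$$

*Proof.* Choose measurable deterministic unit vectors $\beta(s)$ with $g(s)=G(s)\beta(s)\in\mathcal S$. Let $t\in(0,t_f)$ be a Lebesgue point of $g$.

Let $\mathcal M(z)$ be the set of minimizers of $V(t,x)+\lambda^{*\mathsf T}x$ over the coset $z+\mathcal S$. It is convex, and $V(t,\cdot)$ is affine on it. When it is nonempty, Lemma 6 shows that $g(t)$ has positive distance $q(z)$ from its direction space. The function $q$ is Borel because $\mathcal M$ has a closed graph.

Let $\Omega_{h,\kappa}$ be the event that (13) holds with a given $h$ and that $q(x_t)\ge\kappa$. On this event $x_t\in\mathcal M(x_t)$. Variation of constants gives $x_t=\bar x+\Gamma+r$, where

$$
\Gamma=\int_{t-h}^te^{A(t-s)}g(s)\,\beta(s)^{\mathsf T}dW_s,\qquad
r=\int_{t-h}^te^{A(t-s)}(a_s-a^*)\,ds.
$$

The remaining term $\bar x$ depends only on $x_{t-h}$ and on the increments $(\mathrm{Id}-\beta\beta^{\mathsf T})\,dW$. It is therefore independent of $\Gamma$. On $\Omega_{h,\kappa}$, both $\Gamma$ and $r$ lie in $\mathcal S$, so $x_t\in\mathcal M(\bar x)$ and $q(\bar x)\ge\kappa$.

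Condition on such an $\bar x$. Choose a unit vector $\nu$ orthogonal to the direction space of $\mathcal M(\bar x)$ with $\nu^{\mathsf T}g(t)\ge\kappa$. Since $\|r\|\le Ch$, the event confines $\nu^{\mathsf T}\Gamma$ to an interval of length $2Ch$. This variable is Gaussian, with variance at least $\kappa^2h/2$ for small $h$, uniformly in $\nu$. Hence $\mathbb P(\Omega_{h,\kappa})\le C\sqrt h/\kappa$.

The events increase as $h$ decreases, so they are all null. A countable union of them covers (13). ∎

*Proof of Theorem 2a.* Fix one of the finitely many faces of lossy points, with direction space $\mathcal L$. Let $\mathcal Z$ be the set where $a_t$ lies in its relative interior. For $e\in\mathcal L$, (5) shows that $e^{\mathsf T}\lambda$ equals the slope of $c$ along $e$, a.e. on $\mathcal Z$. That slope is constant on the face.

By Lemma 5 and Condition 2, $\lambda$ is a.e. constant on $\mathcal Z$. Apply Lemma 7 with $\mathcal S=\mathbb R^n$, for which the second part of (13) is automatic. It shows that $\mathcal Z$ is null. ∎

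*Proof of Theorem 2b.* The set of maximizers in (5) is one of finitely many faces. Fix a face of positive dimension, with direction space $\mathcal L$. Let $\mathcal Z$ be the set where the maximizers form exactly this face. On $\mathcal Z$, the product $e^{\mathsf T}\lambda$ is constant for each $e\in\mathcal L$, and $a$ lies a.e. in a fixed coset of $\mathcal L$. We show that $\mathcal Z$ is null.

*Case 1: $QA^j\mathcal L=\{0\}$ for all $j\ge0$.* Then $\mathcal S(\mathcal L)=\sum_jA^j\mathcal L$ is $A$-invariant. It contains the subspace generated by any edge of the face, so by Condition 3 it meets $\operatorname{range}G(t)$ nontrivially. Lemma 5 gives the first part of (13) a.e. on $\mathcal Z$.

Since $\lambda$ is continuous and there are finitely many vertices, all maximizers remain in the face at nearby times. This gives the second part of (13). By Lemma 7, $\mathcal Z$ is null.

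*Case 2: there is a least $k\ge1$ with $QA^{k-1}\mathcal L\ne\{0\}$.* The edges of the face span $\mathcal L$, so some edge direction $e$ has $QA^{k-1}e\ne0$. By (1),
$$\mathcal S(\mathbb Re)=\operatorname{span}\{e,Ae,\dots,A^{k-1}e\}.$$
Define

$$
p_j^{\mathsf T}=\sum_{i=0}^{j-1}(-1)^i(A^ie)^{\mathsf T}QA^{j-1-i},\qquad
Y_j=(-1)^j(A^je)^{\mathsf T}\lambda+p_j^{\mathsf T}x.
$$

By (4), the drift of $Y_j$ is $Y_{j+1}+p_j^{\mathsf T}(a+w)$. Minimality of $k$ gives $p_j=0$ for $j\le k-1$, and $p_j\perp\mathcal L$ for $j\le2k-2$. Starting from $Y_0=e^{\mathsf T}\lambda$, Lemmas 3 and 4 show inductively that $Y_0,\dots,Y_{2k-1}$ are a.e. constant on $\mathcal Z$. Their diffusion coefficients also vanish there. Thus, a.e. on $\mathcal Z$,

$$
(-1)^j(A^je)^{\mathsf T}Pg=p_j^{\mathsf T}g\quad\text{for all }g\in\operatorname{range}G(t)\text{ and }j\le2k-1.\tag{14}
$$

Suppose that (14) holds at some point. By Condition 3, $\operatorname{range}G(t)$ contains a vector $g=\sum_{i=0}^l\alpha_iA^ie$ with $l\le k-1$ and $\alpha_l\ne0$. The equations with $j\le k-1$ give $g^{\mathsf T}Pg=0$, and so $Pg=0$.

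Now take $j=2k-1-l$. Only the term $i=k-1$ survives in $p_j^{\mathsf T}g$, so (14) reads
$$\alpha_l\,(A^{k-1}e)^{\mathsf T}Q\,(A^{k-1}e)=0.$$
This contradicts the choice of $e$. Hence $\mathcal Z$ is null.

The maximizer in (5) is therefore unique a.e. It is a vertex and a function of $\nabla V(t,x_t)$. The mean of two solutions is again a solution, and it takes vertex values only where the two agree. This proves uniqueness. ∎

## 6. Examples

### 6.1 Rocket Landing

Consider the planar rocket of Malyuta and Açıkmeşe (2019), with position $r$, velocity $v$ and planet rotation rate $\omega\ne0$. In complex notation, and omitting the constant term,
$$\dot r=v,\qquad\dot v=\omega^2r-2\mathrm i\omega v+u.$$
The engine has two overlapping thrust-gimbal modes. The running cost is a weighted 1-norm of $r$. Fix the flight time.

First add random acceleration, so that $G=\sigma B$ with any $\sigma>0$. Impose the landing requirement as $\mathbb E\|x_{t_f}\|^2\le\varepsilon_1$ and the glide slope as $\mathbb E\operatorname{dist}(x_t,\mathcal X)\le\varepsilon_2$ for all $t$. Condition 1 holds. Whenever the relaxation is feasible, Theorem 1 shows that it is lossless for both values of $\zeta$, however long the glide slope constraint is active. No check on the computed solution is needed.

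Now suppose that only position is measured, drop the constraints, and use a positive definite quadratic terminal cost. The position block of the Kalman gain is invertible, so $\operatorname{range}G(t)\cap\operatorname{range}B=\{0\}$ and Condition 1 fails. Theorem 2a still covers two cases.

- *One engine with $\rho_1\le\|u\|\le\rho_2$, either value of $\zeta$, and the position cost above.* Here $\operatorname{range}B\subseteq\ker D^{\mathsf T}$ and $[B\ \ AB]$ has rank four. Condition 2 holds.
- *The two-mode engine with $\zeta=0$ and $\ell=0$.* The set $\mathcal A$ is planar and has finitely many edges. For $b\ne0$, the vector $Bb$ has complex minimal polynomial $(s+\mathrm i\omega)^2$. Its real minimal polynomial thus has degree four, and $(A,Bb)$ is controllable. Condition 2 holds again.

### 6.2 Controllability by the Noise Is Not Enough

Take $x_0=0$, $\zeta=0$, $\ell=\frac12x_1^2$, $m=\frac12\|x\|^2$, and

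$$
dx_1=(x_2+u)\,dt,\qquad dx_2=dW,\qquad|u|\in\{0\}\cup[\tfrac12,1].
$$

The pair $(A,G)$ is controllable. However, the subspace in Condition 3 is the first coordinate axis, which misses the noise. We show that for small $t_f\le1$, no solution of Problem $\mathcal R$ is realizable.

Let $y=\lambda_1$. By (4) and (5), $u=\operatorname{sign}y$ where $y\ne0$, and
$$y_t=-\mathbb E\Big[x_1(t_f)+\int_t^{t_f}x_1\,ds\ \Big|\ \mathcal F_t\Big].$$

Fix $t$ and consider the event $\{x_1(t)>0,\ |x_2(t)|\le\frac14,\ y_t>0\}$. Let $\tau\le t_f$ be the first later time at which $y=0$, $|x_2|=\frac12$, or the horizon ends. Until $\tau$ we have $u=1$, so $x_1(s)>(s-t)/2$. The formula for $y$ gives $y_\tau\le3t_f$ if $|x_2(\tau)|=\frac12$, and $y_\tau\le0$ otherwise. Therefore

$$
y_t\le3t_f\,\mathbb P\big(|W_\tau-W_t|\ge\tfrac14\mid\mathcal F_t\big)-\tfrac14\,\mathbb E\big[(\tau-t)^2\mid\mathcal F_t\big].
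$$

By the Markov and Burkholder–Davis–Gundy inequalities with exponent four, the probability is at most $C\,\mathbb E[(\tau-t)^2\mid\mathcal F_t]$. For small $t_f$ this gives $y_t\le0$, so the event is null.

The drift of $y$ is $x_1$, so Lemmas 3 and 4 give $y\ne0$ a.e. on $\{x_1\ne0\}$. Together with the symmetric argument, this shows that $u=-\operatorname{sign}x_1$ a.e. on $\{x_1\ne0,\ |x_2|\le\frac14\}$. Hence $x_1$ stays at zero until $|x_2|$ first reaches $\frac14$. During that time $u=-x_2$, which is lossy a.e.

## 7. Future Work

Gimballed on/off engines with a fuel cost have a continuum of lossy faces. Theorem 1 covers them when Condition 1 holds, but Theorems 2a and 2b do not cover them under other noise. Their switching surfaces are curved, and the resulting Itô correction stops the recursion in Lemma 5. This case remains open, as do random final times. Conditions 2 and 3 are not claimed to be necessary. Finally, Problem $\mathcal R$ is convex but infinite-dimensional, and we make no claim about the cost of solving it numerically.

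## 8. Conclusion

For linear systems with additive Brownian noise on a fixed horizon, a noise direction in every lossy face makes the relaxation lossless for all convex path costs and expectation constraints. For a constant noise matrix, no weaker condition does. For unconstrained problems with smooth convex costs, a coercive terminal cost and finitely many lossy faces, strong observability through those faces gives losslessness wherever the noise enters.
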